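# ON THE COST OF IGNORING DIMENSION REDUCTION WHEN THE PREDICTORS ARE LOG-CONCAVE

Claude

*Autonomous unpublished manuscript*

Treating estimated sufficient predictors as known understates the variance of the estimates that follow. We ask how large the understatement can be. We consider a semiparametrically efficient reduction, a correctly specified second stage, and parameters that do not depend on the affine coordinates of the sufficient predictor. For log-concave predictors, we obtain bounds that involve neither the number of predictors nor the number of parameters. Suppose there is one index and its Fisher information is log-concave, as in linear, logistic and Poisson regression. Then doubling the naive standard error always suffices, the correct confidence ellipsoid has at most $e^2$ times the naive volume, and two-step maximum likelihood is at least 64% efficient. For single-index polynomial regressions of degree $r$, the worst factor on the standard error is of exact order $r$. The main tool is a new inequality: conditioning a log-concave vector on any $q$ linear functions lowers the expected log generalized variance by at most $4q$ more than linear regression does. The order $q$ is optimal. The numerical constants are not claimed to be sharp.

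*Key words and phrases.* Central subspace, influence function, linearity condition, log-concavity, stochastic localization, two-step estimation.

**1. Introduction.** Sufficient dimension reduction (SDR) replaces a predictor $X\in\mathbb R^p$ by a vector $U=\eta^{\mathsf T}X\in\mathbb R^q$ for which

$$Y\perp\!\!\!\perp X\mid U. \tag{1.1}$$

A model for $Y$ is then fitted with $\hat\eta^{\mathsf T}X$ in place of $U$. Kim, Li, Yu and Li [10] derived the asymptotic covariance $\Gamma$ of the resulting estimator. They compared it with the covariance $\tilde\Gamma$ used in naive inference, which regards $\eta$ as known. Their Theorem 2 gives conditions under which $\Gamma\ge\tilde\Gamma$. They also suggested that an efficient reduction might pass some of its efficiency on to the second stage.

This leaves open whether there is an inequality in the other direction. How wrong can naive inference be? The reduction estimates $q(p-q)$ parameters, each of which may add to $\Gamma-\tilde\Gamma$. One would therefore expect the worst case to grow with $p$, and for unrestricted predictor distributions it is unbounded.

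In this paper, we show that the worst case does not grow with $p$ when $X$ has a log-concave density. We assume that the reduction is efficient, that the fitted model is correct, and that the $s$ parameters of interest are insensitive to affine changes of $U$. Let $J(u)$ be the Fisher information that $Y$ carries about $u$. Our results are as follows.

1. If $q=1$ and $J$ is log-concave, then for all $p$ and $s$,
$$\Gamma\le4\tilde\Gamma,\qquad \det\Gamma\le e^4\det\tilde\Gamma,\qquad \operatorname{tr}(\tilde\Gamma^{-1}\Gamma)<s+9 .$$
Moreover, two-step maximum likelihood has efficiency at least $16/25$ relative to joint maximum likelihood. This quantifies the inheritance suggested in [10].
2. For any $q$, if $J$ is diagonal with log-concave entries, then $\log\det(\tilde\Gamma^{-1}\Gamma)\le4q^2$. The order $q^2$ is attained with a vector response.
3. For general $J$, the total inflation is bounded in terms of the law of $(U,Y)$ alone. For single-index polynomial regressions of degree $r$, the largest variance ratio is of exact order $r^2$.

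The inflation comes from failure of the linearity condition, so we need to know how badly that condition can fail. Let $(U,Z)$ be log-concave with mean zero and identity covariance, and let $C(U)=\operatorname{var}(Z|U)$. We prove that

$$E\|E(Z|U)\|^2+E\operatorname{tr}\{C(U)-I-\log C(U)\}\le4q, \tag{1.2}$$

whatever the dimension of $Z$. The first term measures the failure of linearity. The second measures how far the conditional variance is from the constant $I$. These are the two standard design conditions of SDR. The constant 4 cannot be replaced by any number below 2.

Hall and Li [8] showed that linearity holds approximately for most directions in high dimensions. Steinberger and Leeb [19] gave quantitative versions for both conditions and several directions. Those results allow an exceptional set, which may contain the central subspace, whereas (1.2) holds for every subspace. Li [15] studied the loss of information caused by nonlinear relations among predictors. The first-order algebra of two-step estimators is classical (Newey and McFadden [18]).

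On the geometric side, Eldan and Klartag [7] related thin-shell bounds to the comparison of covariances in the Brunn–Minkowski inequality. Our proof of (1.2) uses the stochastic localization of Eldan [6] and a recent estimate of Chen and Klartag [4] and Letwin [14]. Klartag and Lehec [13] used these tools to reprove the slicing theorem. We localize only in the $q$ conditioning directions, and we use a third-moment bound whose integral over all time is proportional to $q$.

Section 2 reduces the comparison of $\Gamma$ and $\tilde\Gamma$ to an eigenvalue problem. Section 3 proves the inequalities for log-concave predictors, and Section 4 applies them to inference. Section 5 gives lower bounds through exact examples. Section 6 concludes.

**2. General framework for comparing naive and objective inference.** We first state the conditions on the two stages, and then identify the eigenvalues that govern the comparison. All covariances are limits as $n\to\infty$ with $p$ fixed. Matrices are ordered by positive semidefiniteness, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

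2.1. *Reduction and estimation functionals.* After a linear change of variables, write $X=(U^{\mathsf T},Z^{\mathsf T})^{\mathsf T}$, where $U$ is the true sufficient predictor. The upper $q\times q$ block of $\hat\eta$ then selects a basis, and the lower block $\hat\gamma$ moves the subspace. The response may be a vector. Let $f(y|u)$ be its conditional density, and put

$$S=\frac{\partial\log f(Y|U)}{\partial u},\qquad J(U)=E(SS^{\mathsf T}|U),$$

$$m(U)=E(Z|U),\qquad C(U)=\operatorname{var}(Z|U).$$

We assume that $E\{\|S\|^2(1+\|X\|^2)\}<\infty$.

As in [10], let $\Phi(F,\eta)\in\mathbb R^s$ be the estimation functional for the parameters of interest. Let $\Phi^\star(U,Y)$ be its influence function at the true $\eta$, and let $D$ be its derivative in $\operatorname{vec}(\eta)$. We assume that the two-step estimator is asymptotically linear, with influence function given by the chain rule

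$$T^\star=\Phi^\star+D\operatorname{vec}(\eta^\star). \tag{2.1}$$

Thus $\Gamma=\operatorname{var}(T^\star)$ and $\tilde\Gamma=\operatorname{var}(\Phi^\star)$. We take $\tilde\Gamma$ to be nonsingular.

ASSUMPTION 1. (a) $E(\Phi^\star|U)=0$ and $D=-E\{\Phi^\star(S\otimes X)^{\mathsf T}\}$.

(b) $\Phi^\star$ is orthogonal to the span $\mathcal A$ of the components of $S$ and $S\otimes U$.

Part (a) expresses correct specification. For estimating equations, quantile regression and the generalized method of moments, $\Phi^\star$ is a fixed matrix times an estimating function $g$. If $g$ is conditionally unbiased, then $\int g(\theta_0,\eta^{\mathsf T}x,y)f(y|\eta^{\mathsf T}x)\,dy=0$ for all $\eta$. Differentiating this identity gives (a).

Part (b) says that the target does not change, to first order, under an affine change of $U$. An example is the coefficient vector of nonlinear terms added to a linear predictor, under the hypothesis that it vanishes. Without (b), $\Gamma$ depends on an arbitrary normalization of $\hat\eta$. For any $\Phi$, the linear contrasts that satisfy (b) form a subspace of codimension at most $q(q+1)$.

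The efficient score for $\gamma$ in model (1.1), derived by Ma and Zhu [16], and its variance are

$$R=S\otimes\{Z-m(U)\},\qquad B=E\{J(U)\otimes C(U)\}.$$

ASSUMPTION 2. The matrix $B$ is nonsingular, and the reduction is efficient: $\operatorname{vec}(\gamma^\star)=B^{-1}R$.

2.2. *The inflation spectrum.* Let $N$ be the residual of $S\otimes m(U)$ after componentwise $L^2$ projection on $\mathcal A$, and let $A=E(NN^{\mathsf T})$. Denote the eigenvalues of $B^{-1}A$ by $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros.

THEOREM 1. *Suppose Assumptions 1 and 2 hold.*

(1) *The $j$th largest eigenvalue of $\tilde\Gamma^{-1}\Gamma$ lies in $[1,1+\lambda_j]$. It equals $1+\lambda_j$ if the components of $N$ are linear combinations of those of $\Phi^\star$.*

(2) *Suppose the second stage is maximum likelihood in a regular model whose score space contains $\mathcal A$. Let $\Gamma_{\rm ML}$ be the asymptotic covariance when the model parameters and $\gamma$ are estimated jointly by maximum likelihood. Then*

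$$\Gamma\le\frac{(2+\lambda_1)^2}{4(1+\lambda_1)}\,\Gamma_{\rm ML}.$$

PROOF. The components of $S\otimes Z-R-N$ lie in $\mathcal A$. By (1.1), $R$ is orthogonal to every square-integrable function of $(U,Y)$. Hence (2.1) becomes

$$T^\star=\Phi^\star-E(\Phi^\star N^{\mathsf T})B^{-1}R,$$

and the two terms are uncorrelated. With $F_1=\tilde\Gamma^{-1/2}E(\Phi^\star N^{\mathsf T})$, we obtain

$$\tilde\Gamma^{-1/2}\Gamma\tilde\Gamma^{-1/2}=I+F_1B^{-1}F_1^{\mathsf T}.$$

The matrix $F_1B^{-1}F_1^{\mathsf T}$ has the same nonzero eigenvalues as $B^{-1/2}F_1^{\mathsf T}F_1B^{-1/2}$. Bessel's inequality gives $F_1^{\mathsf T}F_1\le A$, with equality under the stated condition. This proves (1).

For (2), let $\phi$ be an orthonormal basis of the orthogonal complement of $\mathcal A$ in the score space. Then $\Phi^\star=G\phi$ for some matrix $G$. Put $F_2=E(\phi N^{\mathsf T})$. After eliminating $\mathcal A$, the joint model has scores $\phi$ and $N+R$. Therefore $\Gamma=GM_1G^{\mathsf T}$ and $\Gamma_{\rm ML}=GM_2^{-1}G^{\mathsf T}$, where

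$$M_1=I+F_2B^{-1}F_2^{\mathsf T},\qquad M_2=I-F_2(A+B)^{-1}F_2^{\mathsf T}.$$

The operator $\mathcal Kh=h+N^{\mathsf T}B^{-1}E(Nh)$ has spectrum in $[1,\kappa]$, where $\kappa=1+\lambda_1$. Its inverse is $h\mapsto h-N^{\mathsf T}(A+B)^{-1}E(Nh)$. So $M_1$ and $M_2$ are the compressions of $\mathcal K$ and $\mathcal K^{-1}$ to the span of $\phi$.

We finish as in the matrix Kantorovich inequality (Marshall and Olkin [17]). Since $\mathcal K+\kappa\mathcal K^{-1}\le1+\kappa$,

$$M_1\le(1+\kappa)I-\kappa M_2\le\frac{(1+\kappa)^2}{4\kappa}M_2^{-1}.\qquad\square$$

If the linearity condition holds, then $N=0$ and $D=0$. Under Assumption 1, naive inference is then asymptotically exact for every root-$n$ consistent reduction. This includes the five inverse regression methods treated in [10], whenever they are root-$n$ consistent. The question is what happens without linearity.

**3. Nonlinearity of log-concave predictors.** This section concerns the predictors alone. We first bound the total nonlinearity for any $q$. We then bound its largest component for $q=1$.

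3.1. *Generalized variance.* We need the following known estimate. It is due to Chen and Klartag [4] for $\Sigma=I$ and to Letwin [14] in general; see also Bizeul [1]. Because it is recent, we recall their argument.

LEMMA 1. *Let $X$ be centered and log-concave with covariance $\Sigma$. For every smooth compactly supported vector field $h$,*

$$[E\{X^{\mathsf T}h(X)\}]^2\le2\|\Sigma\|^2\,E\|\nabla h(X)\|^2 .$$

PROOF. By approximation, assume that $X$ has density $e^{-W}$ on a bounded convex set, with $W$ and all its derivatives bounded. There is a smooth convex function $\psi$, with bounded positive definite Hessian $H$, whose gradient carries the probability density $e^{-\psi}$ to the law of $X$ (Klartag [11]). Take expectations under $e^{-\psi}$. Integration by parts gives $EH=\Sigma$ and $E\{X^{\mathsf T}h(X)\}=E\operatorname{tr}\{H\nabla h(X)\}$. It therefore suffices to show that $E\|H\|^2\le2\|\Sigma\|^2$.

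The operator $\mathcal L\varphi=\operatorname{tr}(H^{-1}\nabla^2\varphi)-\nabla W(\nabla\psi)^{\mathsf T}\nabla\varphi$ is symmetric for $e^{-\psi}$. Differentiating $\log\det H=W(\nabla\psi)-\psi$ twice gives

$$\mathcal LH=-H+H(\nabla^2W)H+Q,\qquad Q_{ij}=\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH).$$

Let $\mathcal G=\sum_{i,j}\nabla H_{ij}^{\mathsf T}H^{-1}\nabla H_{ij}$. In a basis where $H$ is diagonal with entries $h_a$, symmetry of the third derivatives gives

$$\operatorname{tr}(HQ)=\sum_{a,b,c}\frac{h_a\psi_{abc}^2}{h_bh_c}\ge\sum_{a,b,c}\frac{\psi_{abc}^2}{h_c}=\mathcal G .$$

Hence $\frac12\mathcal L\|H\|^2\ge2\mathcal G-\|H\|^2$.

Integrate this inequality against smooth cutoffs $\chi(\psi/k)$. The function $\mathcal L\psi$ is bounded, so

$$E(\nabla\psi^{\mathsf T}H^{-1}\nabla\psi;\ \psi\le k)=E\{(k-\psi)_+\mathcal L\psi\}=O(k).$$

It follows that $E|\mathcal L\chi(\psi/k)|\to0$, and so $2E\mathcal G\le E\|H\|^2$. The Brascamp–Lieb inequality gives $E\|H\|^2-\|\Sigma\|^2\le E\mathcal G$. These two inequalities prove the claim. □

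The next lemma shows that third moments are small in any direction whose variance is nearly the largest that the curvature allows. The case $\Xi=0$, and the change of variables in the proof, come from [14]. Keeping the curvature term in Bochner's formula is an idea used by Klartag [12].

LEMMA 2. *Let $X$ be centered, with covariance $\Sigma$ and density $e^{-W}$. Suppose $W(x)-x^{\mathsf T}\Xi x/2$ is convex for a matrix $\Xi\ge0$. Then, for every vector $v$,*

$$\big\|\Sigma^{-1/2}E\{(v^{\mathsf T}X)XX^{\mathsf T}\}\Sigma^{-1/2}\big\|^2\le8\,v^{\mathsf T}(\Sigma-\Sigma\Xi\Sigma)v .$$

PROOF. By approximating the convex function $W(x)-x^{\mathsf T}\Xi x/2$ and recentering, we may assume that $W$ is finite and smooth. The statement is linearly invariant, so we may also assume that $\Sigma=I$.

Fix a nonsingular symmetric matrix $M$. Write $M=|M|^{1/2}O|M|^{1/2}$, where $O$ is symmetric and orthogonal. The vector $X'=|M|^{1/2}X$ has covariance $|M|$. Its potential $W'$ has Hessian at least $\Xi'=|M|^{-1/2}\Xi|M|^{-1/2}$.

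For a smooth compactly supported function $\varphi$, let $g=(\nabla W')^{\mathsf T}\nabla\varphi-\Delta\varphi$, evaluated at $X'$. Integration by parts gives

$$E(gX')=E\nabla\varphi,\qquad E(g\,X^{\mathsf T}MX)=2E(X'^{\mathsf T}O\nabla\varphi).$$

Bochner's formula and Jensen's inequality give

$$Eg^2=E\|\nabla^2\varphi\|^2+E\{\nabla\varphi^{\mathsf T}(\nabla^2W')\nabla\varphi\}\ge E\|\nabla^2\varphi\|^2+E(gX)^{\mathsf T}\Xi E(gX).$$

Apply Lemma 1 to $X'$ with $h=O\nabla\varphi$. This yields

$$\{E(g\,X^{\mathsf T}MX)\}^2\le8\|M\|^2\{Eg^2-E(gX)^{\mathsf T}\Xi E(gX)\}.$$

Functions $g$ of this form are dense among the mean-zero functions in $L^2$ (Cordero-Erausquin, Fradelizi and Maurey [5]). We may therefore take $g=v^{\mathsf T}X$. Taking the supremum over $M$ with $\|M\|=1$ completes the proof. □

Let $\Sigma_{Z\cdot U}$ be the covariance of the residual from the linear regression of $Z$ on $U$.

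THEOREM 2. *If $(U,Z)\in\mathbb R^q\times\mathbb R^{p-q}$ has a log-concave density, then*

$$\log\det\Sigma_{Z\cdot U}-E\log\det\operatorname{var}(Z|U)\le4q .$$

PROOF. We reveal $U$ gradually. Let $\beta_t$ be a $q$-dimensional Brownian motion independent of $X$. Put $\xi_t=tU+\beta_t$, and let $\mathcal F_t$ be the filtration of $\xi$. The conditional density of $X$ given $\mathcal F_t$ is proportional to the original density times $\exp(\xi_t^{\mathsf T}u-t\|u\|^2/2)$. After centering, it satisfies Lemma 2 with $\Xi=t\Pi$, where $\Pi$ projects on the first $q$ coordinates.

Let $\bar X=X-E(X|\mathcal F_t)$ and $\Sigma_t=\operatorname{var}(X|\mathcal F_t)$. Let $\Omega_t=\operatorname{var}(U|\mathcal F_t)$, and put $K_a=E(\bar X_a\bar X\bar X^{\mathsf T}|\mathcal F_t)$ for $a\le q$. The filtering equation gives

$$d\Sigma_t=\sum_{a=1}^qK_a\,d\nu_{a,t}-\Sigma_t\Pi\Sigma_t\,dt, \tag{3.1}$$

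where $\nu$ is the innovation Brownian motion. By Lemma 2,

$$\rho_t:=\sum_{a=1}^q\|\Sigma_t^{-1/2}K_a\Sigma_t^{-1/2}\|^2\le8\operatorname{tr}(\Omega_t-t\Omega_t^2). \tag{3.2}$$

By Itô's formula, $\log\det\Sigma_t$ has drift $-\operatorname{tr}\Omega_t-\rho_t/2$. The same calculation for the upper block of (3.1) shows that $\log\det\Omega_t$ has drift at most $-\operatorname{tr}\Omega_t$. Lemma 2, applied to $X$ and to $U$, bounds the quadratic variation rates of both processes by $8p\operatorname{tr}\Omega_t$. Since $E\Omega_t\le\Omega_0$, both local martingale parts are martingales.

Put $\ell_t=\log\det\Sigma_t-\log\det\Omega_t$. The terms $\operatorname{tr}\Omega_t$ cancel in its drift, so (3.2) gives

$$E\ell_t\ge\ell_0-4\int_0^tE\operatorname{tr}(\Omega_\tau-\tau\Omega_\tau^2)\,d\tau .$$

By (3.1), $dE\Omega_t/dt=-E\Omega_t^2$. The integral therefore equals $tE\operatorname{tr}\Omega_t$. This is at most $tE\|U-\xi_t/t\|^2=q$. Since $\ell_0=\log\det\Sigma_{Z\cdot U}$, we have shown that

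$$E\ell_t\ge\log\det\Sigma_{Z\cdot U}-4q\qquad\text{for all }t .$$

Finally, let $C_t=\operatorname{var}(Z|\mathcal F_t)$. The Schur complement formula gives $\ell_t\le\log\det C_t$. Because $\mathcal F_\infty$ is generated by $U$ and $\beta$, martingale convergence gives $C_t\to C(U)$ almost surely and in $L^1$. Apply Fatou's lemma to the nonnegative variables $\operatorname{tr}C_t-\log\det C_t$. This gives $\limsup E\ell_t\le E\log\det C(U)$, as required. □

For standardized $(U,Z)$, we have $E\operatorname{tr}C(U)=p-q-E\|m(U)\|^2$. Thus Theorem 2 is exactly (1.2).

Some input of the strength of Lemma 1 is unavoidable. Iterating the case $q=1$ with the chain rule for entropy shows that a log-concave vector has entropy at least $\frac12\log\det\Sigma-cp$. This is the entropy form of the slicing theorem (Bobkov and Madiman [2]).

3.2. *A single sufficient predictor.* Now let $(U,Z)$ be log-concave in the plane. Let $\pi$ be the density of $U$, and put $V(u)=\log\{\sup\pi/\pi(u)\}$. The function $V$ is convex and nonnegative. The next lemma says that $m$ can bend only as far as $V$ and the conditional variance permit.

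LEMMA 3. *Let $u_1<u_2<u_3$ be interior points of the support of $U$, with $u_2=\alpha u_1+(1-\alpha)u_3$. Put*

$$\delta=\alpha m(u_1)+(1-\alpha)m(u_3)-m(u_2),\qquad d=\alpha V(u_1)+(1-\alpha)V(u_3)-V(u_2).$$

*Then $\delta^2\le(1+d^2)\,C(u_2)$.*

PROOF. By Prékopa's theorem, $(u,z)\mapsto\pi(u)P(Z>z|U=u)$ is log-concave. For $x>0$, define $\zeta_i(x)$ by $P\{Z>\zeta_i(x)|U=u_i\}=e^{-x}$. Log-concavity implies that each $\zeta_i$ is concave and increasing, and that

$$\alpha\zeta_1(x)+(1-\alpha)\zeta_3(x)\le\zeta_2(x+d).$$

Let $\mathcal E$ be standard exponential. Then $\zeta_i(\mathcal E)$ has the law of $Z$ given $U=u_i$, so $\delta\le E\zeta_2(\mathcal E+d)-E\zeta_2(\mathcal E)$.

Put $k(x)=d(x-1)-(1-2x+x^2/2)$. By orthonormality of the Laguerre polynomials, $k(\mathcal E)$ has mean zero and variance $1+d^2$. We claim that every concave increasing $\zeta$ with $E\zeta(\mathcal E)^2<\infty$ satisfies

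$$E\zeta(\mathcal E+d)-E\zeta(\mathcal E)\le E\{\zeta(\mathcal E)k(\mathcal E)\}. \tag{3.3}$$

Both sides are linear and $L^2$-continuous in $\zeta$, and both vanish on constants. It therefore suffices to take $\zeta(x)=\min(x,t)$. The right side is then $d\{1-(1+t)e^{-t}\}+t^2e^{-t}/2$. For $d\le t$, the left side is $d-(e^d-1)e^{-t}$, and the difference is

$$e^{-t}(t^2/2-dt+e^d-1-d)\ge e^{-t}(t-d)^2/2\ge0 .$$

For $d\ge t$, the left side is constant in $d$ and the right side increases. This proves (3.3).

The Cauchy–Schwarz inequality now gives $\delta\le\{(1+d^2)C(u_2)\}^{1/2}$. The same argument applies to $-Z$. □

Let $w\ge0$ satisfy $0<E\{w(U)(1+U^2+Z^2)\}<\infty$. Write $E_w$ for expectation under the law tilted by $w(U)$, and let $\tilde U$ be $U$ standardized under that law.

THEOREM 3. *If $(U,Z)$ is log-concave in the plane, then*

$$\min_{a,b}E_w\{m(U)-a-bU\}^2\le c_w\,E_wC(U),\qquad c_w=1+E_w\{(1+\tilde U^2)V(U)^2\}.$$

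*If $w$ is log-concave, the inequality holds with $3$ in place of $c_w$.*

PROOF. Let $U_1,U_2,U_3$ be independent draws from the tilted law, and let $\sigma^2$ be their variance. The Gram determinant of $1,U,m(U)$ equals $\sigma^2$ times the minimum in the theorem. By Andréief's identity, it also equals

$$E_w\{(U_3-U_1)^2\delta^2;\ U_1<U_2<U_3\}.$$

Apply Lemma 3 and condition on $U_2$. Since $E_w\{(U_3-U_1)^2;\ U_1<U_3\}=\sigma^2$, the inequality holds with the constant $1+\sup_u\omega(u)$, where

$$\omega(u)=\sigma^{-2}E_w\{(U_3-U_1)^2d^2;\ U_1<u<U_3\}$$

and $d$ is evaluated at $(U_1,u,U_3)$. The bound $d^2\le V(U_1)^2+V(U_3)^2$ gives $\omega(u)\le c_w-1$. This proves the first assertion.

Now let $w$ be log-concave. Tilting preserves log-concavity and leaves $m$ and $C$ unchanged, so we may assume that $w=1$. We must show that $\omega(u)\le2$.

Let $F_U$ be the distribution function of $U$, and put $P_1=F_U(u)$ and $P_3=1-P_1$. Condition on $U_1<u<U_3$, and define

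$$x_1=u-U_1,\quad x_3=U_3-u,\quad \mathcal E_1=\log\frac{P_1}{F_U(U_1)},\quad \mathcal E_3=\log\frac{P_3}{1-F_U(U_3)} .$$

The pairs $(x_1,\mathcal E_1)$ and $(x_3,\mathcal E_3)$ are independent, and each $\mathcal E_i$ is standard exponential. A log-concave law has increasing hazard and decreasing reverse hazard, so $V(U_i)-V(u)\le\mathcal E_i$. Hence

$$0\le(U_3-U_1)d\le x_3\mathcal E_1+x_1\mathcal E_3 .$$

Let $a_i$ and $b_i$ be the mean and standard deviation of $x_i$. Then $E(x_i\mathcal E_i)\le a_i+b_i$. Also $b_i\le a_i$, because $x_i$ is nonnegative and log-concave. Therefore

$$\begin{aligned}E(x_3\mathcal E_1+x_1\mathcal E_3)^2&\le2(a_1^2+b_1^2+a_3^2+b_3^2)+2(a_1+b_1)(a_3+b_3)\\&=2(a_1+a_3)^2+2(b_1+b_3)^2-2(a_1-b_1)(a_3-b_3)\\&\le2\{(a_1+a_3)^2+(b_1+b_3)^2\}.\end{aligned}$$

On the other hand,

$$\sigma^2=P_1b_1^2+P_3b_3^2+P_1P_3(a_1+a_3)^2\ge P_1P_3\{(a_1+a_3)^2+(b_1+b_3)^2\}.$$

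The conditioning event has probability $P_1P_3$, so $\omega(u)\le2$. □

**4. Post dimension reduction inference.** We now combine the two preceding sections. The conditions on $J$ below concern the true regression only. The fitted model may be arbitrarily richer.

4.1. *Log-concave information.* For $q=1$, the function $J$ is log-concave in linear regression with independent errors, in logistic regression and in log-linear Poisson regression. For $q=2$, the model $Y=U_1+e^{U_2}\varepsilon$ with standard normal error has $J(u)=\operatorname{diag}(e^{-2u_2},2)$.

THEOREM 4. *Suppose Assumptions 1 and 2 hold, $X$ is log-concave, and $J(u)$ is diagonal with log-concave diagonal entries. Then*

$$\det\Gamma\le e^{4q^2}\det\tilde\Gamma .$$

*If $q=1$, then also*

$$\Gamma\le4\tilde\Gamma,\qquad\operatorname{tr}(\tilde\Gamma^{-1}\Gamma)<s+9,$$

*and, in the setting of Theorem 1(2), $\Gamma\le\frac{25}{16}\Gamma_{\rm ML}$.*

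PROOF. Let $w_1,\dots,w_q$ be the diagonal entries of $J$. For $a\ne b$, functions of the forms $S_ah(U)$ and $S_bh'(U)$ are orthogonal. Hence $A$ and $B$ are block diagonal, with blocks

$$A_a=E\{w_a(m-L_a)(m-L_a)^{\mathsf T}\},\qquad B_a=E(w_aC).$$

Here $L_a$ is the affine least squares fit to $m$ under the law tilted by $w_a$. That law is log-concave, and its matrix $\Sigma_{Z\cdot U}$ is $(A_a+B_a)/Ew_a$. Theorem 2 and concavity of $\log\det$ give $\log\det(A_a+B_a)-\log\det B_a\le4q$. Summing over $a$,

$$\sum_j\log(1+\lambda_j)\le4q^2 .$$

For $q=1$, apply Theorem 3 to $(U,v^{\mathsf T}Z)$ for every $v\neq0$. This gives $\lambda_1\le3$. Since $\lambda\le3\log(1+\lambda)/\log4$ on $[0,3]$, we get $\sum_j\lambda_j\le12/\log4<9$. All the assertions now follow from Theorem 1. □

For $q=1$, the theorem has the following consequences when $\tilde\Gamma$ is consistently estimated.

- A naive 95% interval has asymptotic coverage of at least 67%.
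- Doubling the width of any naive interval makes it asymptotically valid. This correction needs only the reduced data.
- The limiting null law of a naive Wald statistic for $s$ restrictions has mean below $s+9$. In this sense, estimating $p-1$ direction parameters costs fewer than nine degrees of freedom.

4.2. *General information.* The absence of $p$ from the bounds does not depend on the shape of $J$.

THEOREM 5. *Suppose Assumptions 1 and 2 hold and $X$ is log-concave.*

(1) *Standardize $U$, and let $\pi=\pi(U)$ be its density evaluated at $U$. For a constant $c_q$ depending only on $q$,*

$$\operatorname{tr}(\tilde\Gamma^{-1}\Gamma)-s\le c_q\operatorname{tr}\big[\{E(\pi^2J)\}^{-1}E\{(1+\log^2\pi)J\}\big].$$

(2) *Let $Y=\mu(U)+\varepsilon$, where $\mu$ is a real polynomial of degree at most $r$, and $\varepsilon$ is independent of $X$ with finite Fisher information. Then $\operatorname{tr}(\tilde\Gamma^{-1}\Gamma)-s$ is bounded by a constant depending only on $q$ and $r$. If $q=1$, then $\Gamma\le cr^2\tilde\Gamma$ for an absolute constant $c$.*

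PROOF. The $\lambda_j$ are unchanged by invertible affine changes of $U$ or of $Z$, and by adding a linear function of $U$ to $Z$. We may therefore standardize $(U,Z)$.

For a unit vector $v$, the density of $(U,v^{\mathsf T}Z)$ is at most $c_1e^{-c_2\|x\|}$, where $c_1$ and $c_2$ depend only on $q$ (Kim and Samworth [9], Theorem 2). The conditional density of $v^{\mathsf T}Z$ is thus at most $c_1e^{-c_2|z|}/\pi(u)$. A density bounded by $b$ has variance at least $1/(12b^2)$. This fact and Jensen's inequality give

$$v^{\mathsf T}C(u)v\ge\frac{\pi(u)^2}{12c_1^2},\qquad \exp\{c_2|v^{\mathsf T}m(u)|/2\}\le\frac{4c_1}{c_2\pi(u)} .$$

Since $v$ is arbitrary, $B\ge E(\pi^2J)\otimes I/(12c_1^2)$ and $\|m\|^2\le c_3(1+\log^2\pi)$. Together with $A\le E(J\otimes mm^{\mathsf T})$ and Theorem 1, this proves (1).

For (2), every quadratic form $a^{\mathsf T}Ja$ is the square of a polynomial of degree below $r$. Let $P$ be any polynomial in $U$ of degree at most $r$ with $EP^2=1$. Then $EP^4\le c_0^r$ for an absolute constant $c_0$ (Carbery and Wright [3]). The density bound above also bounds $E\pi^{-1/2}$ in terms of $q$. By the Cauchy–Schwarz inequality, $E(P^2\pi^{-1/4})$ is bounded in terms of $q$ and $r$. Hence so is $E\{P^2(1+\log^2\pi)\}$. Hölder's inequality gives

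$$1\le\{E(P^2\pi^2)\}^{1/9}\{E(P^2\pi^{-1/4})\}^{8/9},$$

which bounds $E(P^2\pi^2)$ from below. Thus $E\{(1+\log^2\pi)J\}\le c(q,r)E(\pi^2J)$, and the trace bound follows from (1).

Now let $q=1$. Convexity of $V$ gives $\int e^{-V/2}\le2\int e^{-V}$, that is, $Ee^{V/2}\le2$. Therefore $E(P^2e^{V/4})\le(2c_0^r)^{1/2}$. Integrating the resulting tail bound gives $E(P^2V^2)\le c'r^2$. With $w=J$, both $E_wV^2$ and $E_w(\tilde U^2V^2)$ have this form. Theorem 3 then gives $\lambda_1\le1+2c'r^2$. □

**5. Examples.** We now compute the comparison exactly in several designs, to show how far the bounds could be improved. Errors are standard normal, the second stage is least squares, and the reduction is taken to satisfy Assumption 2.

5.1. *One index.* Let $X_1,X_2$ be independent standard exponentials, and put $U=X_1-X_2$ and $Z=X_1+X_2$. Then $|U|$ is standard exponential. Also $Z=|U|+\mathcal E$, where $\mathcal E$ is standard exponential and independent of $U$. If $Y=U+\varepsilon$, then $A=B=\lambda_1=1$.

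Fit the mean $\theta_0+\theta_1u+\theta_2g(u)$ with $g$ even, and consider $\theta_2$. Let $\varrho$ be the correlation of $g(U)$ with $|U|$. The proof of Theorem 1 gives

$$\Gamma/\tilde\Gamma=1+\varrho^2,\qquad\Gamma/\Gamma_{\rm ML}=(1+\varrho^2)(1-\varrho^2/2).$$

Table 1 lists three cases.

TABLE 1
*Exact asymptotic comparison for two exponential predictors*

| $g(u)$ | $\varrho^2$ | $\Gamma/\tilde\Gamma$ | $\Gamma_{\rm ML}/\Gamma$ |
|---|---|---|---|
| $\lvert u\rvert$ | 1 | 2 | 1 |
| $u^2$ | 4/5 | 9/5 | 25/27 |
| $u^2/2-\lvert u\rvert$ | 1/2 | 3/2 | 8/9 |

5.2. *Dependence on the degree.* Keep the same design. Let $Y=\mu(U)+\varepsilon$, where $\mu'(u)=1+u^k/\sqrt{(2k)!}$ and $k\ge2$ is even. Then $J=\mu'^2$ and $EJ\le4$.

Under the law tilted by $J$, the variable $|U|$ is a mixture of gamma laws. The components with means $1$ and $2k+1$ each have weight at least $1/4$. By symmetry, $\lambda_1$ is the tilted variance of $|U|$, so $\lambda_1\ge k^2/4$.

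In the fitted model $\mu(a+bu)+\theta\mu'(u)|u|$, the influence function for $\theta$ is proportional to $N$. Hence $\Gamma/\tilde\Gamma\ge1+k^2/4$. The order $r^2$ in Theorem 5 is therefore exact, and no constant bound holds for all regressions.

5.3. *Dependence on $q$.* Take $q$ independent copies of the design in Section 5.1, and let $Y=U+\varepsilon\in\mathbb R^q$. Add the terms $|U_1|,\dots,|U_q|$ to the linear regression of each component of $Y$. For the $q^2$ added coefficients, $\Gamma=2\tilde\Gamma$. Thus $\log\det(\tilde\Gamma^{-1}\Gamma)=q^2\log2$, which matches the order in Theorem 4.

For Theorem 2, take $k$ independent standard exponentials. Let $U$ be their sum, and let $Z$ be their projection on the orthogonal complement of $(1,\dots,1)$. Then $\Sigma_{Z\cdot U}=I$ and $C(U)=U^2I/\{k(k+1)\}$. The left side of Theorem 2 is

$$(k-1)[\log\{k(k+1)\}-2E\log U],$$

which tends to 2 as $k\to\infty$. Taking $q$ independent copies gives the limit $2q$.

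5.4. *Without log-concavity.* Let $U,e_1,\dots,e_{p-1}$ be independent standard normal variables. Put $Z_j=h_{j+1}(U)+\tau e_j$, where $h_j$ is the normalized Hermite polynomial of degree $j$. For $Y=U+\varepsilon$, all $p-1$ eigenvalues $\lambda_j$ equal $\tau^{-2}$. They are attained by fitting a polynomial of degree $p$. The inflation is then unbounded for each parameter as $\tau\to0$, and its total grows linearly in $p$.

**6. Conclusions.** Under Assumptions 1 and 2, the error of naive inference is determined by the nonlinear part of $E(X|U)$. Log-concavity limits that part for every central subspace, however many predictors are discarded. This gives upper bounds to accompany the inequality $\Gamma\ge\tilde\Gamma$ of [10]. For a single index with log-concave information, it also guarantees the efficiency of reducing first and fitting afterwards.

We have determined the orders in Theorems 2 and 4, and the order $r^2$ in Theorem 5, but not the best constants. The best constant in Theorem 2 lies between 2 and 4. For a single index with log-concave information, the largest variance ratio lies between 2 and 4, and the smallest efficiency lies between $16/25$ and $8/9$. We conjecture that the values 2 and $8/9$ from Section 5.1 are the true extremes.

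Our bounds concern the limiting covariances at each fixed $p$. They do not say how large $n$ must be, relative to $p$, for those limits to be accurate.
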